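# Sharp guarantees for iterated Bellman inequalities coupled by a random clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated Bellman inequality is implemented by coupling $M$ one-step inequalities in a cycle. Its guarantees carry the factor $1/(1-\gamma^M)$, which is of order $H/M$ when $M$ is below the horizon $H=1/(1-\gamma)$. We ask whether a cycle is the best use of $M$ inequalities. Any stochastic matrix can replace the cycle, and the result is again a convex program that under-estimates the value function. We study the worst-case factor by which its error exceeds the uniform error of an arbitrarily long sequence of inequalities in the same basis. Among deterministic couplings the cycle is exactly optimal. Random couplings need exponentially fewer inequalities, provided the errors along the sequence exceed the first by at most a factor $H^b$, for a fixed $b>1$. For fixed $M$ the optimal factor is $H^{\sqrt{2b/M}+O(1/M)}$. With $O(\log^2H)$ inequalities it is $O(\log H)$. With $H^\alpha$ inequalities, where $0<\alpha<1$ and $2/\alpha$ is not an integer, it converges to $\lfloor 2/\alpha\rfloor$.

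## I. Introduction

In 1985, Schweitzer and Seidmann proposed to approximate a value function by optimizing over those combinations of basis functions that satisfy the Bellman inequality [1]. This is the Linear Programming (LP) approach to Approximate Dynamic Programming (ADP). In [2] its fitting error was shown to be at most $2H$ times the best uniform approximation error, where $H=1/(1-\gamma)$. The authors of [3] iterated the inequality $M$ times and thereby replaced $H$ by $1/(1-\gamma^M)$. Beuchat, Georghiou and Lygeros [4] gave Lyapunov-based versions of this guarantee for value functions and Q-functions in continuous spaces.

For computation, both [3] and [4] introduce $M$ functions from the span of the basis and link them in a cycle of one-step inequalities. A bounded factor then calls for $M$ of order $H$. This is expensive: in the 50-dimensional example of [4], raising $M$ from 1 to 50 raises the solution time from 20 seconds to 24 minutes. Yet the under-estimation property does not depend on the cycle. The index of the function can follow any Markov chain on $M$ nodes, which we call a *clock*. We are not aware of earlier work that asks which clock is best.

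The question needs the right benchmark. The guarantees of [3], [4] concern the exact $M$-step operator, and we show that they can fail once the intermediate functions are restricted to the span. We therefore compare with what an unlimited number of one-step inequalities can certify in the same basis. Our contributions are as follows.

- We prove that the cycle loses the factor $1/(1-\gamma^M)$ against this benchmark, and that no deterministic clock does better.
- We show that Morris's approximate counter [5], used as a clock, lowers the *exponent* of $H$ even when $M$ is fixed. A lower bound for all clocks matches the leading term of the exponent.
- We construct a cycle with stages of decreasing speed. With $H^\alpha$ inequalities it has a bounded factor, and we prove that its limiting value is optimal when $2/\alpha$ is not an integer.

**Table I.** Horizon factors as $H\to\infty$, for certificates of range $H^b$ with $b>1$. Each bold entry is proved here as both an upper and a lower bound.

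| Number of inequalities | Cycle of [3], [4] | Best clock | Theorems |
|---|---|---|---|
| $M$ fixed | $\sim H/M$ | $\mathbf{H^{\sqrt{2b/M}+O(1/M)}}$ | IV.2, IV.3 |
| $(\log H)^{2+\eta}\le M\le H$ | $\Theta(H/M)$ | $\mathbf{\Theta(\log H/\log M)}$ | IV.4, IV.5 |
| $M=\lfloor H^\alpha\rfloor$, $2/\alpha\notin\mathbb N$ | $\sim H^{1-\alpha}$ | $\mathbf{\lfloor 2/\alpha\rfloor+o(1)}$ | IV.4, IV.5 |

Section II fixes the setting and Section III defines clocks. Section IV states the bounds. Section V treats slowly varying solutions and Q-functions. Section VI describes the example behind all the lower bounds. The longer proofs are in the appendices.

*Notation:* $[y]_+=\max\{y,0\}$, and logarithms are natural. Inequalities between functions hold point-wise. For a matrix $W$ and a family $(y_j)$ of numbers, vectors or functions, $(Wy)_i=\sum_jW_{ij}y_j$.

## II. Dynamic Programming (DP) Formulation

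### A. Problem and Assumptions

The system $x_{t+1}=g(x_t,u_t,\xi_t)$ has state space $\mathcal X$, input space $\mathcal U$, independent and identically distributed disturbances, stage cost $l\ge0$ and discount factor $\gamma\in(0,1)$. As in [4], we assume that the value function $V^*$ is measurable and satisfies $V^*=\mathcal TV^*$, where

$$(\mathcal TV)(x)=\inf_{u\in\mathcal U}\big\{l(x,u)+\gamma\,\mathbb E\,V(g(x,u,\xi))\big\}.$$

Let $\hat{\mathcal F}$ be the span of finitely many measurable basis functions. We assume that it contains a *Lyapunov function* $V^+>0$, meaning that for some $\beta<1$,

$$\gamma\,\mathbb E\,V^+(g(x,u,\xi))\le\beta V^+(x)\qquad\text{for all }x,u.$$

The basis functions and $V^*$ are assumed finite in the norm $\|V\|=\sup_x|V(x)|/V^+(x)$. The relevance weighting $c$ is a measure normalized so that $\int V^+\,\mathrm dc=1$.

From now on the horizon is $H=1/(1-\beta)$, and we take $H\ge2$. For bounded problems whose basis includes the constants, one may take $V^+=1$ and $\beta=\gamma$.

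### B. Bellman Inequalities and Certificates

Two properties follow directly from the definitions.

- **(P1)** The set of pairs $(V,V')$ with $V\le\mathcal TV'$ is closed under norm-bounded countable convex combinations.
- **(P2)** If $V\le\mathcal TV'$ and $V''\ge V'-aV^+$ with $a\ge0$, then $V-a\beta V^+\le\mathcal TV''$.

**Definition II.1.** Let $\delta>0$ and $R\ge1$. A *$(\delta,R)$-certificate* is a sequence $V_0,V_1,\ldots\in\hat{\mathcal F}$ such that, for all $s\ge0$,

$$V_s\le\mathcal TV_{s+1},\qquad\|V^*-V_0\|\le\delta,\qquad\|V^*-V_s\|\le R\delta .$$

We call $R$ its *range*.

**Lemma II.2.** Every member of a certificate satisfies $V_s\le V^*$.

*Proof.* Let $a=\sup_s\|[V_s-V^*]_+\|<\infty$. Then $V^*\ge V_{s+1}-aV^+$, so (P2) gives $V_s-a\beta V^+\le V^*$. Hence $a\le\beta a$ and $a=0$. ∎

## III. Approximate Dynamic Programming (ADP)

### A. The Approximate LP of a Clock

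A *clock* is a row-stochastic matrix $W$ indexed by the nodes $0,\dots,M-1$. Its approximate LP is

$$\sup_{\hat V_0,\dots,\hat V_{M-1}\in\hat{\mathcal F}}\ \int\hat V_0\,\mathrm dc\qquad\text{s.t.}\quad\hat V_i\le\mathcal T\Big(\sum_jW_{ij}\hat V_j\Big),\quad i=0,\dots,M-1.\tag{1}$$

For each $(x,u)$ the constraints are linear in the coefficients of the $\hat V_i$. Nothing is sampled, since $W$ only supplies fixed weights. The *cycle*, in which $W_{ij}=1$ for $j\equiv i+1\pmod M$, gives the program solved in [3], [4].

**Lemma III.1.** If $(\hat V_i)$ is feasible for (1), then $\hat V_0$ is the first member of a certificate. In particular $\hat V_0\le V^*$.

*Proof.* Take $V_s=(W^s\hat V)_0$ and apply (P1). ∎

We write $\mathrm{err}(W)$ for $\int V^*\mathrm dc$ minus the value of (1). At an optimizer it equals the fitting error $\int|V^*-\hat V_0|\,\mathrm dc$.

### B. The Horizon Factor

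Let $\epsilon=\min_{V\in\hat{\mathcal F}}\|V^*-V\|$. For the exact constraint $\hat V\le\mathcal T^M\hat V$, the fitting error is at most $2\epsilon/(1-\beta^M)$ [4, Section IV-C]. The cyclic constraints are only sufficient for the exact one, as noted in [4, Appendix B]. The next result shows that the difference can be a full factor $H$, and it gives a class of problems in which certificates do reach the accuracy $2\epsilon$.

**Proposition III.2.** Let $V^+=1$ and $\beta=\gamma$.

1. There is a problem for which every clock, of any size, has $\mathrm{err}(W)=2\epsilon/(1-\gamma)>0$.
2. Let $\mathcal X$ and $\mathcal U$ be compact and convex, $g$ affine and deterministic, $l$ continuous and convex, and $\hat{\mathcal F}$ the affine functions. If $V^*$ is Lipschitz and $\epsilon>0$, there is a certificate with $\delta=2\epsilon$ and $R=\mathrm{Lip}(V^*)\,\mathrm{diam}(\mathcal X)/\epsilon$.

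Appendix A contains the proof. By Lemma III.1, certificates account for everything that any clock of any size can produce, so we use them as the benchmark.

**Definition III.3.** Fix $H$ and $R$. The *horizon factor* $\kappa(W)$ is the least number such that

$$\mathrm{err}(W)\le\kappa(W)\,\delta$$

for every problem, basis and weighting as in Section II that admit a $(\delta,R)$-certificate. Its infimum over clocks with $M$ nodes is $\kappa^*(M)$.

The certificate enters only the analysis and is not needed to solve (1). Adding unreachable nodes shows that $\kappa^*$ is non-increasing in $M$.

Every clock satisfies $\kappa(W)\le\min\{H,R\}$ (Appendix B). A full factor $H$ can therefore be lost only when $R\ge H$, which is why we concentrate on $R=H^b$ with $b>1$.

## IV. Performance Bounds for Clocks

### A. Deterministic Clocks

**Theorem IV.1.** The cycle satisfies $\kappa\le1/(1-\beta^M)$ for every $R$. Conversely, let $W$ be any clock with $M$ nodes, and let $\underline w$ be its smallest positive entry. If $R\ge H\underline w^{-(M-1)}$, then

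$$\kappa(W)\ge\frac1{1-\beta^M}.$$

Appendix C contains the proof. The theorem has two consequences.

- A deterministic clock has $\underline w=1$. For $R\ge H$ the cycle is thus optimal among all arrangements in which each function has one successor, including a path that ends in a self-loop.
- No clock improves on the cycle for all $R$ at once. The dependence on $R$ in the bounds below is unavoidable.

### B. Few Inequalities

The *Morris clock* moves from node $i\le M-2$ to node $i+1$ with probability $H^{-(i+1)/M}$, and otherwise stays at $i$. Its last node is absorbing.

**Theorem IV.2.** For every $R\ge1$, the Morris clock satisfies

$$\kappa\le2M\,H^{1/M}\exp\sqrt{\frac{2\log R\,\log H}{M}} .$$

**Theorem IV.3.** If $\log R\ge1$, every clock with $M$ nodes satisfies

$$\kappa\ge\frac{(RH^2)^{-1/M}}{14\log R}\exp\sqrt{\frac{2\log R\,\log(H/2)}{M}} .$$

Both are proved in Appendix D. Two features of the Morris clock deserve mention.

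- It depends on $H$ and $M$ only, so the range need not be known.
- As in the cycle, each constraint involves at most two of the unknown functions.

### C. Many Inequalities

Let $J\ge0$ and $m\ge1$ be integers and let $\rho\ge1$. The *graded cycle* has $M=(J+1)m$ nodes in cyclic order, divided into consecutive stages $0,\dots,J$ of $m$ nodes each. From a node of stage $k$ it advances with probability $\rho^{-k}$, and otherwise stays. For $J=0$ it is the ordinary cycle.

**Theorem IV.4.** The graded cycle satisfies

$$\kappa\le\Big(1+\frac H{m\rho^J}\Big)\Big(J+1+2JRH\,e^{-m/(40\rho^2)}\Big).$$

**Theorem IV.5.** Let $J\ge1$ and $\Lambda\ge2$ be integers with $T:=4M\Lambda^{J-1}\le H$. Every clock with $M$ nodes satisfies

$$\kappa\ge1+J\beta^T\Big(1-\frac{6\sqrt M}\Lambda-18\sqrt{\frac{M\kappa}R}\Big).$$

Both are proved in Appendix E. They describe the same exchange rate. Up to logarithmic factors, each additional unit of $\kappa$ multiplies the horizon that can be covered by $\sqrt M$, and it cannot do more.

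### D. The Optimal Trade-off

**Corollary IV.6.** Fix $b>1$, let $R=H^b$, and let $H\to\infty$.

1. For fixed $M$,
$$\sqrt{\frac{2b}M}-\frac{b+2}M-o(1)\le\frac{\log\kappa^*(M)}{\log H}\le\sqrt{\frac{2b}M}+\frac1M+o(1).$$
If $M\to\infty$ with $M=o\big((\log H/\log\log H)^2\big)$, then $\log\kappa^*(M)\sim\sqrt{2b/M}\,\log H$.
2. There is a clock with $O(\log^2H)$ nodes and $\kappa=O(\log H)$. For fixed $\eta>0$ and $(\log H)^{2+\eta}\le M\le H$,
$$\kappa^*(M)=\Theta(\log H/\log M).$$
3. If $0<\alpha<1$ and $2/\alpha$ is not an integer, then
$$\kappa^*(\lfloor H^\alpha\rfloor)\to\lfloor2/\alpha\rfloor .$$

Appendix F gives the parameter choices. For comparison, the cycle needs $\Omega(H/\log H)$ inequalities to reach a factor $O(\log H)$.

### E. Comparison to Related Constructions

Sequences of approximate value functions adapted to a trajectory are used in [6]. In [7], a point-wise maximum of earlier functions appears inside the Bellman operator. Such constraints are not of the form (1), and our lower bounds make no claim about them.

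For switched systems, Lyapunov inequalities are coupled through a stochastic matrix in [8]. Path-complete graphs couple Lyapunov inequalities in [9] and Bellman inequalities in [10]. In those works the coupling handles the switching signal, whereas here it keeps time. The factor $1/(1-\gamma^M)$ also arises for periodic policies [11].

Our proofs borrow several ideas. Restoring feasibility by subtracting a multiple of a Lyapunov function comes from [2]–[4]. Replacing a deterministic time by a sum of memoryless stages is Erlang's method, used for option pricing in [12]. The labellings of Appendix B are approximate intertwinings of Markov chains, in the sense of [13]. The proof of Theorem IV.5 adapts the martingale argument of Aldous and Shepp [14] to a conditional value-at-risk [15], using a square-function estimate of the kind in [16].

## V. Particular Formulations

### A. Slowly Varying Solutions

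The bounds above require no regularity of the certificate. When a long cyclic solution varies smoothly with its index, a uniformly slow cycle reproduces it up to an additive error.

**Proposition V.1.** Let $(V_s)$ be feasible for the cycle of length $N$, extended periodically, and put

$$\Gamma=N^2\max_s\|V_{s+1}-2V_s+V_{s-1}\|.$$

For $M\le N$, consider the clock on $M$ cyclically ordered nodes that advances with probability $M/N$. Its program has a feasible point with

$$\hat V_0\ge V_0-\frac\Gamma{2M}\Big(1+\frac HN\Big)V^+ .$$

Appendix G contains the proof.

### B. Q-functions

Consider a bounded problem in which both restricted function spaces of [4] contain the constants. Call a pair of restricted Q-functions $(Q,Q')$ *admissible* if some $V\in\hat{\mathcal F}$ satisfies, for all $x$ and $u$,

$$Q(x,u)\le l(x,u)+\gamma\,\mathbb EV(g(x,u,\xi)),\qquad V(x)\le Q'(x,u).$$

Admissible pairs form a convex set in a finite-dimensional space, so (P1) holds. Replacing $V$ by $V-a$ gives (P2) with $\beta=\gamma$. The argument of Lemma II.2 shows that the corresponding certificates under-estimate $Q^*$.

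The upper bounds of Section IV use nothing else, so they carry over to Q-functions. For the graded cycle, the feasible point we construct has $\hat Q_0=Q_0-\text{constant}$. Theorem IV.4 therefore remains valid when the separable structure of [4, Section V-C] is imposed on $Q_0$ and $\hat Q_0$.

## VI. A Worst-Case Example

One deterministic convex problem yields all the lower bounds. Take $\gamma=\beta$, $V^+=1$ and an integer $N\ge\max\{M,H\}$. Let

$$\mathcal X=\mathcal U=[0,1]\times[0,R]^N,$$

with coordinates indexed by $s=0,\dots,N$, and write $s'=\min\{s+1,N\}$. The dynamics and cost are

$$g(x,u)=u,\qquad l(x,u)=1+x(0)-\beta u(0)+\max_s\,[\beta u(s')-x(s)]_+ .\tag2$$

The basis consists of the constant function and the differences $x(s)-x(0)$. The weighting is the unit mass at $\bar x=(1,R,\dots,R)$.

The function $V^*(x)=H+x(0)$ satisfies

$$l(x,u)+\beta V^*(u)=V^*(x)+\max_s\,[\beta u(s')-x(s)]_+ .\tag3$$

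The last term vanishes at $u=0$, so $V^*$ is the value function. By (3), the functions $V_s(x)=V^*(x)-x(\min\{s,N\})$ form a $(1,R)$-certificate.

The example does not depend on $W$, and the lower bounds hold with $\mathrm{err}(W)$ on this example in place of $\kappa$. They therefore apply even to clocks chosen with full knowledge of the problem.

As an illustration, let $R=H^2$ and $M=100$. The cycle has error at least $H/100$. The Morris clock has error at most $200H^{0.21}$, and every clock has error at least $H^{0.16-o(1)}$.

## VII. Conclusions

The cycle is the best deterministic coupling of $M$ Bellman inequalities. For certificates of polynomial range, a random clock attains a logarithmic horizon factor with $O(\log^2H)$ inequalities and a constant factor with $H^\alpha$ inequalities. We identified the optimal constant, as well as the leading term of the optimal exponent for small $M$.

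The order of $\kappa^*$ for $M$ near $\log^2H$ remains open, as does the limit when $2/\alpha$ is an integer. Our constants are not optimized, and the bounds of Section IV improve on the cycle only for horizons well beyond those of the examples in [4]. We have not tested the clocks numerically.

## Appendix A: Proof of Proposition III.2

1\. Let $\mathcal X=[0,1]$, $l=x$ and $g=1$. Let $\hat{\mathcal F}$ be the constants and $c$ the unit mass at $1$. Then $V^*(x)=x+\gamma H$ and $\epsilon=1/2$. The constraints of (1) read $\hat V_i\le\gamma(W\hat V)_i$. They force $\max_i\hat V_i\le0$, and zero is feasible. Hence $\mathrm{err}(W)=V^*(1)=H$.

2\. Here $V^*$ is convex. Let $\mathcal K$ be the set of affine $V\le V^*$ with $\|V^*-V\|\le2\,\mathrm{Lip}(V^*)\,\mathrm{diam}(\mathcal X)$. This set is convex and compact. It contains a supporting function of $V^*$ at every point, so $V^*=\max_{V\in\mathcal K}V$.

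Let $V_0$ be a best approximation of $V^*$ lowered by $\epsilon$. Given an affine $V_s\le V^*=\mathcal TV^*$, we have

$$\min_{x,u}\max_{V\in\mathcal K}\{l(x,u)+\gamma V(g(x,u))-V_s(x)\}\ge0 .$$

The expression is convex in $(x,u)$ and affine in $V$. The minimax theorem gives $V_{s+1}\in\mathcal K$ with $V_s\le\mathcal TV_{s+1}$, and induction completes the certificate. ∎

## Appendix B: Reduction to Labellings

This appendix reduces both the upper and the lower bounds to a question about Markov chains. Throughout, $(i_t)$ is the chain with transition matrix $W$ and $i_0=0$.

A *labelling* assigns to each node $i$ a probability distribution $p_i$ on the *ages* $s=0,1,\dots$. Let $Sp$ be the image of $p$ under $s\mapsto s+1$. A *truncated labelling* uses the ages $0,\dots,N$ and the map $s\mapsto s'$ instead. In either case, define

$$|y|_R=[y(0)]_++R\sum_{s\ge1}[y(s)]_+,\qquad a_i=|(Wp)_i-Sp_i|_R,$$

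$$C(p)=|p_0|_R+\sum_{t\ge0}\beta^{t+1}\,\mathbb E\,a_{i_t}.$$

The function $|\cdot|_R$ is sublinear. Put also

$$d_i=\sum_{s\ge1}[(Wp)_i(s)-Sp_i(s)]_+,\qquad r_t=\mathbb E\,p_{i_t}(0),\qquad v_0=1-p_0(0),\qquad v_{t+1}=\mathbb E\,d_{i_t}.$$

Since $Sp_i(0)=0$,

$$C(p)=\sum_{t\ge0}\beta^t(r_t+Rv_t).\tag4$$

In words, ageing by one step is free, a restart at age zero costs $1$, and any other change of age costs $R$.

**Lemma B.1.** Every labelling satisfies $\kappa(W)\le C(p)$.

*Proof.* Given a $(\delta,R)$-certificate, write $V[p]=\sum_sp(s)V_s\in\hat{\mathcal F}$. By (P1), $V[p_i]\le\mathcal TV[Sp_i]$. By Lemma II.2,

$$V[Sp_i]-V[(Wp)_i]=\sum_s\big((Wp)_i-Sp_i\big)(s)\,(V^*-V_s)\le\delta a_iV^+ .$$

Let $z=\sum_{t\ge0}\beta^{t+1}W^ta$, so that $z=\beta(a+Wz)$. Set $\hat V_i=V[p_i]-\delta z_iV^+$. Then

$$(W\hat V)_i\ge V[Sp_i]-\delta(a+Wz)_iV^+ ,$$

and (P2) shows that $(\hat V_i)$ is feasible. Finally,

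$$V^*-\hat V_0\le\delta(|p_0|_R+z_0)V^+=\delta\,C(p)\,V^+,$$

and we integrate against $c$. ∎

Labelling every node by the unit mass at $0$ costs $H$. Labelling every node by the uniform law on $\{0,\dots,n-1\}$ costs at most $R+H/n$. Hence $\kappa(W)\le\min\{H,R\}$.

**Lemma B.2.** For the example (2) and every clock, some truncated labelling satisfies $C(p)\le\mathrm{err}(W)$.

*Proof.* The cost (2) is piecewise affine on a polytope, so (1) is a finite LP. It is feasible and bounded, and hence has an optimizer. By the choice of basis, this optimizer can be written as

$$\hat V_i(x)=V^*(x)-\langle w_i,x\rangle-z_i,\qquad\sum_sw_i(s)=1 .$$

The last term of (3) is the maximum of $\beta\langle Sp,u\rangle-\langle p,x\rangle$ over $p\ge0$ with $\sum_sp(s)\le1$. Constraint $i$ therefore reads

$$\begin{aligned}z_i-\beta(Wz)_i&\ge\max_{x,u}\min_p\big\{\langle p-w_i,x\rangle+\beta\langle(Ww)_i-Sp,u\rangle\big\}\\&=\min_p\big\{|p-w_i|_R+\beta|(Ww)_i-Sp|_R\big\}.\end{aligned}$$

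The equality uses the minimax theorem and the identity $|y|_R=\max_{x\in\mathcal X}\langle y,x\rangle$.

Let $p_i$ be a minimizer. If its mass is below one, add the multiple of $[w_i-p_i]_+$ that brings the mass to one. The multiplier is at most one, because $w_i$ sums to one. The first term is then unchanged and the second does not increase. We may thus take $p_i$ to be a probability distribution.

Put $\tilde z_i=z_i-|p_i-w_i|_R$. By sublinearity,

$$\tilde z_i\ge\beta|(Ww)_i-Sp_i|_R+\beta\sum_jW_{ij}\big(|p_j-w_j|_R+\tilde z_j\big)\ge\beta(a+W\tilde z)_i .$$

Iterating gives $\tilde z_0\ge\sum_t\beta^{t+1}\mathbb Ea_{i_t}$. Consequently

$$\mathrm{err}(W)=\langle w_0,\bar x\rangle+|p_0-w_0|_R+\tilde z_0\ge\langle p_0,\bar x\rangle+\tilde z_0\ge C(p).\qquad∎$$

In each lower-bound proof we fix this labelling and a number $K\ge C(p)$. Both $K=\kappa(W)$ and $K=\mathrm{err}(W)$ are allowed. Since $r_0+v_0=1$, we have $K\ge1$. For $k\in\mathbb Z$ define the tails

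$$F_i(k)=\sum_{s\ge k}p_i(s),\qquad f_t(k)=\mathbb EF_{i_t}(k).$$

**Lemma B.3.** For $k\le N$ and $1\le n\le N$,

$$(WF)_i(k)\le F_i(k-1)+d_i\mathbf 1_{\{k\ge1\}},\tag5$$

$$f_t(n)\le\sum_{\tau=0}^tv_\tau\qquad(t<n),\tag6$$

$$1-f_t(n)\le\sum_{\tau=[t-n+1]_+}^t(r_\tau+v_\tau)\qquad(t\ge0).\tag7$$

*Proof.* For $1\le k\le N$, the tail of $Sp_i$ at $k$ is $F_i(k-1)$, which gives (5). For $k\le0$ both sides of (5) equal one.

Iterating (5) and using $f_0(n-t)\le v_0$ gives (6).

For $1\le k\le N$, summing over the ages below $k$ gives

$$1-f_{t+1}(k)\le r_{t+1}+v_{t+1}+1-f_t(k-1).$$

Iterate until either $k=0$, where $f=1$, or $t=0$, where $1-f\le1=r_0+v_0$. This gives (7). ∎

## Appendix C: Proof of the Bound for Deterministic Clocks

*Proof of Theorem IV.1.* For the cycle, label node $i$ by the unit mass at $i$. The cost is $\sum_{k\ge0}\beta^{kM}$, and Lemma B.1 applies.

For the converse, let $\omega=\underline w^{M-1}$ and $\varepsilon=\sum_{\tau<M}v_\tau$. Each reachable node $j$ is occupied with probability at least $\omega$ at some time below $M$. By (6), $F_j(M)\le\varepsilon/\omega$, and so $f_t(M)\le\varepsilon/\omega$ for every $t$.

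Apply (7) with $n=M$ at the times $t=M,2M,\dots$. Together with (4), this gives

$$\begin{aligned}K&\ge1+\Big(1-\frac\varepsilon\omega\Big)\frac{\beta^M}{1-\beta^M}+(R-1)\beta^{M-1}\varepsilon\\&=\frac1{1-\beta^M}+\varepsilon\beta^{M-1}\Big(R-1-\frac\beta{\omega(1-\beta^M)}\Big).\end{aligned}$$

The last bracket is non-negative, because $\beta/(1-\beta^M)\le H-1$ and $R\ge H/\omega$. ∎

## Appendix D: Proofs of the Bounds for Few Inequalities

*Proof of Theorem IV.2.* We label the nodes by mixtures of geometric laws. Set

$$\rho=H^{1/M},\qquad q_i=\rho^{-i-1},\qquad n=\Big\lceil\sqrt{2\log R/\log\rho}\,\Big\rceil,\qquad\lambda_k=\min\{1,\rho^{n-k-1}\}.$$

Let $\pi_k(s)=\lambda_k(1-\lambda_k)^s$. For $k<n$ this is the unit mass at $0$.

Define $p_i=\sum_{k=i}^{M-1}\mu_{ik}\pi_k$ backwards from $\mu_{M-1,M-1}=1$, by

$$\mu_{ik}=\frac{q_i}{q_i+\lambda_k}\,\mu_{i+1,k}\quad(k>i),\qquad\mu_{ii}=1-\sum_{k>i}\mu_{ik}\ge0 .$$

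The coefficient of $\pi_k$ in $(Wp)_i$ equals $(1+\lambda_k)\mu_{ik}$ for $k>i$, and it is at most $\mu_{ii}$ for $k=i$. For $s\ge1$,

$$(1+\lambda_k)\pi_k(s)=(1-\lambda_k^2)\pi_k(s-1)\le\pi_k(s-1).$$

Hence $d_i=0$ for all $i$, and $v_t=0$ for $t\ge1$.

Next, $p_i(0)\le\lambda_i\le\rho^{n-i-1}$. The expected discounted time spent at node $i$ is at most $\rho^{i+1}$. For the last node this holds because $\rho^M=H$. Therefore

$$\sum_t\beta^tr_t\le M\rho^n.$$

Finally, for $k\ge n$,

$$\mu_{0k}\le\prod_{j=1}^n\frac{q_{k-j}}{\lambda_k}=\rho^{-n(n-1)/2}.$$

Since $R\le\rho^{n^2/2}$, we obtain $Rv_0\le R\sum_{k\ge n}\mu_{0k}\le M\rho^n$. By (4), $C(p)\le2M\rho^n$. The claim follows from $\rho^n\le\rho\exp\sqrt{2\log R\log\rho}$. ∎

The lower bound uses the matrix-forest theorem [17, Propositions 2 and 3] in the following form. For a stochastic matrix $W$, the determinant $D(\zeta)=\det(\zeta I+I-W)$ and all entries of $\operatorname{adj}(\zeta I+I-W)$ are polynomials in $\zeta$ with non-negative coefficients.

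We also use that $y\mapsto\log P(e^y)$ is convex for every non-zero polynomial $P$ with non-negative coefficients, and that $\beta^{-H}\le4$ for $H\ge2$.

*Proof of Theorem IV.3.* Put $L=\log R$, $L'=\log(H/2)$ and $\omega=\log(8KL)$. Let $\psi(y)=\log D(e^y)$ and

$$\Delta(y)=\psi(y+\omega)-\psi(y)-\omega\big(\psi(y)-\psi(y-1)\big).$$

We bound the integral of $\Delta$ from above, and then show that $\Delta$ is large on a long interval.

*Step 1: the integral.* We have

$$\Delta(y)=\int_0^\omega\!\!\int_0^1\big(\psi'(y+s)-\psi'(y-t)\big)\,\mathrm dt\,\mathrm ds .$$

The derivative $\psi'$ is non-decreasing with values in $[0,M]$. Hence $\Delta\ge0$ and

$$\int_{\mathbb R}\Delta\le M\int_0^\omega\!\!\int_0^1(s+t)\,\mathrm dt\,\mathrm ds=\frac{M\omega(\omega+1)}2 .\tag8$$

*Step 2: the point-wise bound.* Suppose $\omega<L'$. Fix $y\in[-L',-\omega]$ and let $n=\lfloor e^{-y}/(2K)\rfloor$. Then $1\le e^{-y}/(4K)\le n\le H/4$. Define

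$$\Phi(\zeta)=\sum_{t\ge0}\frac{\zeta\,f_t(n)}{(1+\zeta)^{t+1}}=\zeta\big((\zeta I+I-W)^{-1}F(n)\big)_0\in[0,1].$$

Since $e^y\ge2/H$, we have $1/(1+e^y)\le\beta$. By (7) and (4),

$$1-\Phi(e^y)\le ne^y\sum_\tau\beta^\tau(r_\tau+v_\tau)\le ne^yK\le\tfrac12 .$$

The point $\zeta_1=e^{y+\omega}$ satisfies $\zeta_1\le1$ and $n\zeta_1/2\ge L$. By (6) and (4),

$$\Phi(\zeta_1)\le(1+\zeta_1)^{-n}+\sum_{\tau<n}v_\tau\le e^{-n\zeta_1/2}+\frac{\beta^{-n}K}R\le\frac{3K}R .$$

Let $\varphi(\cdot)=\log\Phi(e^{\,\cdot})\le0$. The product $\Phi D$ is a non-zero polynomial with non-negative coefficients, so $\varphi+\psi$ is convex. Comparing its slopes on $[y-1,y]$ and $[y,y+\omega]$ gives

$$\begin{aligned}\Delta(y)&\ge-\varphi(y+\omega)+(1+\omega)\varphi(y)-\omega\varphi(y-1)\\&\ge L-\log(3K)-(1+\omega)\log2\\&\ge L-2\omega .\end{aligned}$$

*Step 3: conclusion.* By (8), $(L-2\omega)(L'-\omega)\le M\omega(\omega+1)/2$. Therefore

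$$LL'\le\frac M2\omega^2+\Big(\frac M2+L+2L'\Big)\omega .$$

This inequality also holds, trivially, when $\omega\ge L'$. Completing the square gives

$$\omega\ge\sqrt{\frac{2LL'}M}-\frac12-\frac{L+2L'}M .$$

Now exponentiate, and use $8\sqrt e<14$ and $L'\le\log H$. ∎

## Appendix E: Proofs of the Bounds for Many Inequalities

The upper bound uses the following tail estimate [18, Theorems 2.1 and 3.1]. Let $\tau$ be a sum of $m$ independent, identically distributed geometric variables on $\{1,2,\dots\}$. Then $\mathbb P(\tau\ge\lambda\mathbb E\tau)$ for $\lambda\ge1$, and $\mathbb P(\tau\le\lambda\mathbb E\tau)$ for $\lambda\le1$, are at most $e^{-m(\lambda-1-\log\lambda)}$.

If the success probability is $q$, direct calculation also gives $\mathbb E\beta^\tau=(1+\frac{1-\beta}{q\beta})^{-m}$. By Bernoulli's inequality,

$$\frac1{1-\mathbb E\beta^\tau}\le1+\frac H{\mathbb E\tau}.\tag9$$

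*Proof of Theorem IV.4.* We define the age from the *future* of the clock. Suppose that $A_t=A(i_t,i_{t+1},\dots)$ for a fixed function $A$ with values in $\{0,1,\dots\}$. Let $p_i$ be the law of $A_0$ for the chain started at $i$. For that chain, $A_1$ has law $(Wp)_i$ and $A_0+1$ has law $Sp_i$. The Markov property therefore gives

$$r_t=\mathbb P(A_t=0),\qquad v_{t+1}\le\mathbb P\big(A_{t+1}\notin\{0,A_t+1\}\big).\tag{10}$$

*Step 1: the age.* The visits to node $0$ cut the path into independent, identically distributed revolutions. Measure time from the start of a revolution. Let $\tau_k$ be the duration of stage $k$, and put $\sigma_k=\tau_0+\dots+\tau_k$ and $\sigma_{-1}=0$. Then $\tau_0=m$ and $\mathbb E\tau_k=m\rho^k$. Define the restart times

$$B_k=\sigma_k-D_k,\qquad D_0=m,\qquad D_k=\lfloor m\rho^k+m\rho^{k-1}/4\rfloor\quad(1\le k\le J).$$

Put $A_t=0$ at node $0$. At any other node of stage $k$, put

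$$A_t=\begin{cases}t-B_{k+1}&\text{if }k<J\text{ and }t\ge B_{k+1},\\ [t-B_k]_+&\text{otherwise.}\end{cases}$$

This depends only on the current node and on the times remaining until stages $k$ and $k+1$ end. It is thus a fixed function of the future path.

*Step 2: regular revolutions.* Call a revolution *regular* if $|\tau_k-m\rho^k|\le m\rho^{k-1}/4$ for $1\le k\le J$. In a regular revolution,

$$0\le D_k-\tau_k\le m\rho^{k-1}/2<\tau_{k-1},$$

and so $\sigma_{k-2}<B_k\le\sigma_{k-1}$ for $1\le k\le J$. It follows that $0=B_0<B_1<\dots<B_J<\sigma_J$.

A time $t$ in stage $k$ satisfies $t\ge B_k$, and also $t<B_{k+2}$ if $k+2\le J$. Hence $A_t$ is exactly the time since the latest restart. The age is zero $J+1$ times in the revolution and otherwise increases by one.

*Step 3: the cost.* For $\lambda=1\pm1/(4\rho)$ we have $\lambda-1-\log\lambda\ge1/(40\rho^2)$. A revolution is thus irregular with probability at most $2Je^{-m/(40\rho^2)}$.

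Charge $1$ for each time at which the age is zero, and $R$ for each time at which it is neither zero nor one more than before. An irregular revolution has discounted charge at most $RH$. By (4), (10) and the independence of revolutions,

$$C(p)\le\frac{J+1+2JRH\,e^{-m/(40\rho^2)}}{1-\mathbb E\beta^{\sigma_J}} .$$

Since $\sigma_J\ge\tau_J$, the theorem follows from (9) and Lemma B.1. ∎

For the lower bound we return to the truncated labelling of Lemma B.2. The next lemma shows that almost one restart must occur whenever time grows by a factor much larger than $\sqrt M$.

**Lemma E.1.** For integers $0\le T_0<T$ with $4M\le T\le H$,

$$\sum_{t=T_0+1}^Tr_t\ge1-6\sqrt M\,\frac{T_0}T-18\sqrt{\frac{MK}R}.$$

*Proof.* Let $\theta=2\sqrt{K/R}$. We may assume $\theta<1$, since otherwise the claim is trivial. By (4), $\sum_{t\le T}v_t\le\theta^2$. Write $\mathbb E_t$ for expectation given $i_0,\dots,i_t$. Define

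$$Z_t=F_{i_t}(t-T_0),\qquad\Omega=\{Z_t\ge\theta\text{ for all }t\le T\}.$$

Here $Z_t$ is the mass of the ages that date from time $T_0$ or earlier. The main task is to show that $\Omega$ is unlikely.

*Step 1: an approximate supermartingale.* For $n\in\mathbb Z$ let

$$\chi_i(n)=n+\frac1\theta\sum_{k=n+1}^TF_i(k),\qquad h_i=\min_n\chi_i(n),$$

$$Y_t=T_0-t+\min_{n\ge t-T_0}\chi_{i_t}(n).$$

The increment $\chi_i(n)-\chi_i(n-1)$ equals $1-F_i(n)/\theta$ for $n\le T$, and equals $1$ for $n>T$. The minima therefore exist. Since $\chi_i(n)\ge n$, we have $Y_t\ge0$.

By (5), $(W\chi)_i(n+1)\le\chi_i(n)+1+Td_i/\theta$. Applying this to the minimizer in $Y_t$ gives

$$\mathbb E_tY_{t+1}\le Y_t+Td_{i_t}/\theta .\tag{11}$$

Taking $n=0$ shows that $Y_0\le T_0+Tv_0/\theta$. Hence

$$Y_0+\frac T\theta\,\mathbb E\sum_{t<T}d_{i_t}\le y_0:=T_0+T\theta .\tag{12}$$

*Step 2: its fluctuations are small.* Let $\bar Y=T/(4\sqrt M)$. Optional stopping with (11) and (12) gives

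$$\mathbb P\Big(\max_{t\le T}Y_t>\bar Y\Big)\le y_0/\bar Y .$$

Let $\phi(y)=\bar Y^2-[\bar Y-y]_+^2$. For $y,y'\ge0$ we have $0\le\phi(y)\le2\bar Yy$, $\ 0\le\phi'(y)\le2\bar Y$, and

$$\big(\min\{y',\bar Y\}-\min\{y,\bar Y\}\big)^2\le\phi(y)+\phi'(y)(y'-y)-\phi(y').$$

Let $\Sigma$ be the sum of the squared increments of $\min\{Y_t,\bar Y\}$ up to time $T$. Summing the last inequality along the path and using (11) and (12) gives $\mathbb E\Sigma\le2\bar Yy_0$.

*Step 3: on $\Omega$ they must be large.* On $\Omega$, the function $\chi_{i_t}$ is non-increasing up to $t-T_0$, and so

$$Y_t=T_0-t+h_{i_t}.$$

Suppose in addition that $\max_{t\le T}Y_t\le\bar Y$. Then $h_{i_T}-h_{i_0}\ge T-\bar Y\ge3T/4$.

The sequence $h_{i_t}$ takes at most $M$ values, so it reaches a new strict maximum at fewer than $M$ steps. Its increments at those steps sum to at least $3T/4$. The increments of $Y$ at the same steps therefore sum to at least $3T/4-M\ge T/2$. By the Cauchy–Schwarz inequality, $\Sigma\ge T^2/(4M)=4\bar Y^2$.

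Step 2 and Markov's inequality now give

$$\mathbb P(\Omega)\le\frac{y_0}{\bar Y}+\frac{y_0}{2\bar Y}=6\sqrt M\Big(\frac{T_0}T+\theta\Big).$$

*Step 4: restarts.* By (5), $\mathbb E_tZ_{t+1}\le Z_t+d_{i_t}$ for $t<T$. Applying this from the first time at which $Z_t<\theta$ gives $\mathbb E[Z_T\mathbf 1_{\Omega^c}]\le\theta+\theta^2$. Hence

$$f_T(T-T_0)=\mathbb EZ_T\le\mathbb P(\Omega)+\theta+\theta^2.$$

By (7) with $n=T-T_0$,

$$\sum_{t=T_0+1}^Tr_t\ge1-\mathbb P(\Omega)-\theta-2\theta^2\ge1-6\sqrt M\,\frac{T_0}T-9\sqrt M\,\theta.\qquad∎$$

*Proof of Theorem IV.5.* Apply Lemma E.1 to the $J$ consecutive intervals with end points

$$0,\ 4M,\ 4M\Lambda,\ \dots,\ 4M\Lambda^{J-1}=T.$$

Add the resulting inequalities. By (4), $K\ge1+\beta^T\sum_{t=1}^Tr_t$, which proves the theorem. ∎

## Appendix F: Proof of Corollary IV.6

Part 1 follows by taking logarithms in Theorems IV.2 and IV.3.

*Upper bounds in parts 2 and 3.* If $m\ge40\rho^2\log(2RH^2)$, Theorem IV.4 gives

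$$\kappa\le\Big(1+\frac H{m\rho^J}\Big)\Big(J+1+\frac JH\Big).\tag{13}$$

The choice $\rho=2$, $J=\lceil\log_2H\rceil$ and $m=\lceil160\log(2RH^2)\rceil$ proves the first claim of part 2.

For the remaining claims take $m=\lfloor M/(J+1)\rfloor$ and $\rho^2=m/(40\log(2RH^2))$, with $J$ as follows.

In part 2, let $\eta'=\eta/(2+\eta)$ and $J=\lceil2\log H/(\eta'\log M)\rceil$. Then $\rho^2=\Omega(M\log M/\log^2H)$. Since $M/\log^2H\ge M^{\eta'}$, we have $\rho^2\ge M^{\eta'}$ for large $H$. Thus $\rho^J\ge H$, and (13) gives $\kappa=O(J)$.

In part 3, let $J=\lfloor2/\alpha\rfloor-1$. Then $m\rho^J=H^{\alpha(J+2)/2-o(1)}$, and $\alpha(J+2)/2>1$. So (13) gives $\kappa\le J+1+o(1)$.

*Lower bounds in parts 2 and 3.* We may assume $\kappa\le\log H$. Since $b>1$ and $M\le H$, it follows that $M\kappa/R\to0$.

In part 2, the bound $\kappa\ge1$ suffices when $4M>H$. Otherwise take

$$\Lambda=\lceil24\sqrt M\rceil,\qquad J=1+\Big\lfloor\frac{\log(H/(4M))}{\log\Lambda}\Big\rfloor .$$

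Since $\beta^T\ge1/4$, Theorem IV.5 gives $\kappa\ge1+J/8=\Omega(\log H/\log M)$ for large $H$.

In part 3, take $J=\lfloor2/\alpha\rfloor-1$ and $\Lambda=\lceil\sqrt M\log H\rceil$. Then $T=H^{\alpha(J+1)/2+o(1)}$, which is $o(H)$ because $2/\alpha$ is not an integer. Hence $\beta^T\to1$, and Theorem IV.5 gives $\kappa\ge J+1-o(1)$. ∎

## Appendix G: Proof of Proposition V.1

Let $q=M/N$. For $0\le i\le M$, let $\tau_i$ be a sum of $M-i$ independent geometric variables with success probability $q$, and put $U_i=\mathbb EV_{-\tau_i}$. Then $U_M=V_0$. Conditioning on the first step and using (P1) gives

$$U_i\le\mathcal T\big((1-q)U_i+qU_{i+1}\big),\qquad i<M.$$

For every integer $k$, summing second differences gives

$$\|V_k-V_0-k(V_1-V_0)\|\le\frac\Gamma{N^2}\,\frac{k(k-1)}2 .$$

Take $k=N-\tau_0$, which has mean zero and variance at most $N^2/M$. By periodicity, $\|U_0-V_0\|\le\Gamma/(2M)$.

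Now set

$$z=\frac\Gamma{2M(1-\mathbb E\beta^{\tau_0})},\qquad\hat V_i=U_i-z\,\mathbb E[\beta^{\tau_i}]\,V^+ .$$

By (P2), $\hat V_i\le\mathcal T((1-q)\hat V_i+q\hat V_{i+1})$ for $i<M$. The choice of $z$ gives $\hat V_0\ge V_0-zV^+=\hat V_M$, so $\hat V_M$ may be replaced by $\hat V_0$ in the last constraint. Finally, (9) gives $z\le\frac\Gamma{2M}(1+H/N)$. ∎
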